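\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\title{Between Locally Recoverable and MDS Codes: On the Asymptotic Download--Leakage Tradeoff of Single-Server PIR with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In single-server Private Information Retrieval (PIR) with side information, a user who holds $M$ of $K$ messages retrieves $D$ others without revealing which ones. Linear schemes that hide only the demand are known to correspond to locally recoverable codes. Those that also hide the side information correspond to MDS codes.

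We study the schemes between these extremes. The demand stays perfectly private, and the query may leak up to $\alpha D\ln(K/M)$ nats about the demand and side information index sets jointly. Put $m=M/K$ and $a=\min\{\alpha,M/D\}$. Suppose that $M\to\infty$, $m$ is bounded away from $1$, $a$ is bounded away from $0$, and $(1+a)D=o(K)$. We prove that the least download with vanishing error probability is $(1+o(1))K\Phi_m(a)$, where $\Phi_m$ is the piecewise linear function with $\Phi_m(r)=(1-m^{r+1})/(r+1)$ at the integers $r\ge0$. The converse holds for non-linear schemes, and scalar-linear schemes attain it over every finite field. If also $D(1+a)\ln(2+a)=o(M)$, they attain it with zero error. Dropping the leakage constraint gives the asymptotic vanishing-error capacity of the multi-message problem when $M\to\infty$, $D=O(M)$ and $M=o(K)$.
\end{abstract}

\section{Introduction}

Retrieving a message from one server with perfect privacy ordinarily requires downloading the entire database~\cite{Chor}. Kadhe \emph{et al.}~\cite{PIRSI} showed that this changes when the user already holds a random set of $M$ out of the $K$ messages. They solved two versions of this PIR with Side Information (PIR-SI) problem for a single demanded message. If only the demand index $W$ is to be hidden, the optimal download is $\lceil K/(M+1)\rceil$ messages. If $W$ and the side information index set $S$ are to be hidden jointly, it is $K-M$.

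The problem with $D\ge2$ demanded messages was introduced in~\cite{MM,LG}. Kadhe, Heidarzadeh, Sprintson and Koyluoglu~\cite{Equiv} then interpreted both privacy requirements in terms of codes. Scalar-linear schemes that hide $W$ correspond to locally recoverable codes (LRCs)~\cite{Gopalan}, or to cooperative LRCs~\cite{Rawat} when $D\ge2$. Those that hide $(W,S)$ correspond to maximum distance separable (MDS) codes.

These two solutions are far apart. In the single-message LRC scheme, a server that later learns the demand typically learns all of $S$. The MDS scheme reveals nothing, but the user downloads everything it lacks. This raises a basic question: how much must a user reveal about its side information in order to reduce its download by a given factor?

Earlier relaxations address different questions. Heidarzadeh and Sprintson~\cite{RSSI} hide a prescribed part of $S$ perfectly, and find the capacity when that part or its complement has one element. Lin \emph{et al.}~\cite{Lin} allow leakage about the demand, without side information. Huangfu and Bai~\cite{HB} give multi-server schemes under differential privacy versions of both requirements, without a converse. To our knowledge, the tradeoff between the two equivalences of~\cite{Equiv} has not been determined before.

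{\bf Our Contributions:} We keep $W$ perfectly private and require the query $Q$ to satisfy $I(W,S;Q)\le\alpha D\ln(K/M)$. Let $m=M/K$ and $a=\min\{\alpha,M/D\}$. Let $\Phi_m$ interpolate linearly between the values $\Phi_m(r)=(1-m^{r+1})/(r+1)$, $r=0,1,2,\ldots$. We first give two results that hold at every length.
\begin{itemize}
\item For zero-error scalar-linear schemes, minimizing the leakage is equivalent to maximizing the geometric mean of the number of repair groups of a code (Theorem~\ref{thm:equiv}).
\item For $D=1$ and zero error, one family of lower bounds runs from $K-M$ to $K/(M+1)$ as the leakage grows (Theorem~\ref{thm:finite}).
\end{itemize}
The main result is asymptotic. It assumes that $m$ is bounded away from $1$ and that $(1+a)D=o(K)$.
\begin{itemize}
\item Every scheme with vanishing error probability, linear or not, downloads at least $(1-o(1))K\Phi_m(a)$ symbols (Theorem~\ref{thm:converse}).
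\item If also $M\to\infty$ and $a$ is bounded away from $0$, a scalar-linear scheme over any field meets this bound. It has zero error when $D(1+a)\ln(2+a)=o(M)$, for example when $\alpha$ is fixed and $D=o(M)$ (Theorem~\ref{thm:ach}).
\end{itemize}
Finally, we remove the leakage constraint, which gives the multi-message problem of~\cite{MM,LG,Equiv}. With zero error, its optimal download is $K-M$ for $D>M$~\cite{MM}. For $D\le M$, the scalar-linear lower bound of~\cite{Equiv} is about $KD/(M+D)$, while the graph codes of~\cite{Rawat} download about twice that.
\begin{itemize}
\item With vanishing error, and for $M\to\infty$, $D=O(M)$, $M=o(K)$, the optimal download is $(1+o(1))K\Phi_0(M/D)$ (Corollary~\ref{cor:capacity}). The same expression is the least redundancy of a code with cooperative locality for almost all erasure patterns (Corollary~\ref{cor:codes}).
\end{itemize}

We borrow several tools. The permutation query comes from~\cite{Equiv}. The area theorem is due to Ashikhmin, Kramer and ten Brink~\cite{AKtB}, and Kudekar \emph{et al.}~\cite{RM} combined it with inequalities for monotone sets. The comparison with lexicographic families follows Ellis, Keller and Lifshitz~\cite{EKL}. The bucket sums in our construction are those of invertible Bloom lookup tables~\cite{IBLT}. The new steps in the converse are a sharp integrated isoperimetric inequality (Lemma~\ref{lem:polygon}) and a reduction from $D$ demands to one (Lemma~\ref{lem:decouple}).

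\section{Preliminaries}

{\bf Notation:} We write $[K]=\{1,\ldots,K\}$ and $X_S=(X_i)_{i\in S}$. Entropies $H$ are in base $q$, and leakage is in nats. A family $\cA$ of subsets of a finite set is \emph{increasing} if it is closed under taking supersets. Its \emph{level-$i$ density} is the fraction of $i$-subsets that belong to it; this is nondecreasing in $i$. We write $\mu_u(\cA)$ for the probability that $\cA$ contains a random set that includes each element independently with probability $u$.

\subsection{Single-Server PIR with Side Information}

The server stores independent uniform messages $X_1,\ldots,X_K\in\F_q$. Since $q$ is arbitrary, this includes vector-valued messages. The pair $(W,S)$ is uniform over disjoint subsets of $[K]$ with $|W|=D\ge1$ and $|S|=M\ge1$. The user sends a query $Q$ from a finite set, with $(W,S,Q)$ independent of $X$. The server returns $A=A_Q(X)$, where $A_Q$ is an arbitrary function. The user then estimates $X_W$ from $(A,Q,W,S,X_S)$.

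\begin{definition}
Such a protocol is a \emph{PIR-SI scheme} if $I(W;Q)=0$. Its \emph{download} is $T=H(A\mid Q)$, its \emph{leakage} is $\Lambda=I(W,S;Q)$, and its \emph{error probability} $P_e$ is the probability that the estimate is wrong. It is \emph{scalar-linear} if every answer has the form $EX$ for a matrix $E$ over $\F_q$.
\end{definition}

Our upper bounds on $T$ count rows of $E$. The results therefore also hold if download is measured by $H(A)$, as in~\cite{Equiv}, or by the length of the answer. Since $I(W;Q)=0$,
\begin{equation}\label{eq:KL}
\Lambda=I(S;Q\mid W)=\Ex\,D_{\mathrm{KL}}\bigl(P_{S\mid W,Q}\,\big\|\,P_{S\mid W}\bigr).
\end{equation}

In asymptotic statements $K\to\infty$, and $M$, $D$, $q$ and the budget $\alpha\in[0,\infty]$ may all depend on $K$. With $m=M/K$ and $a=\min\{\alpha,M/D\}$, our standing assumption is
\begin{equation}\label{eq:regime}
m\le m_0\ \text{ for a constant } m_0<1,\qquad (1+a)D=o(K).
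\end{equation}

For $0\le t<1$ and integers $r\ge0$, define
\[
\Phi_t(r)=\int_t^1u^r\,du=\frac{1-t^{r+1}}{r+1},
\]
and extend $\Phi_t$ linearly between consecutive integers. Its slope on $[r,r+1]$ is $-\int_t^1u^r(1-u)\,du$. Hence $\Phi_t$ is convex and decreasing, and $\Phi_t(y)\ge\int_t^1u^y\,du$. For $0\le y\le y'$ we obtain
\begin{equation}\label{eq:Phi}
\frac{1-t}{1+y}\le\Phi_t(y)\le\frac1{\lfloor y\rfloor+1},\qquad
\Phi_t(y)-\Phi_t(y')\le\frac{2(y'-y)}{(1+y)^2}.
\end{equation}

\subsection{Locally Recoverable Codes and Repair Probability}

Let $\cC\subseteq\F_q^K$ be a code. A set $S\subseteq[K]\setminus W$ \emph{repairs} $W$ if $c_S$ determines $c_W$ for $c\in\cC$. If $\cC$ has parity check matrix $E$, this holds exactly when $EX$ and $X_S$ determine $X_W$ for all $X\in\F_q^K$.

\begin{definition}
The \emph{repair probability} $h_{\cC}(W)$ is the fraction of $M$-subsets of $[K]\setminus W$ that repair $W$. The \emph{repair exponent} of $\cC$ is $\Ex\ln(1/h_{\cC}(W))$, where $W$ is a uniform $D$-set.
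\end{definition}

The repair exponent is finite exactly when $\cC$ has $(M,D)$-cooperative locality in the sense of~\cite{Rawat}. It is zero exactly when any $M$ coordinates determine a codeword. For a code of dimension $M$, this is the MDS property.

\subsection{Increasing Families}

In the \emph{lexicographic order}, $R>R'$ if the least element of $R\triangle R'$ lies in $R$. We use three classical facts.

\begin{proposition}\label{prop:KK}
\begin{enumerate}
\item[(a)] (Kruskal--Katona~\cite{Kruskal,Katona}) Among families of $i$-subsets of $[n]$ of a given size, the family of lexicographically largest sets has the fewest supersets of each size $i'>i$.
\item[(b)] (Lov\'asz~\cite[Problem 13.31]{Lovasz}) If a family consists of $\binom{v}{z}$ sets of size $z$, with $v\ge z$ real, then its members have at least $\binom{v}{j}$ distinct subsets of size $j$, for each $j\le z$.
\item[(c)] (\cite[Theorem 2.38]{Grimmett}) If $\cA$ is increasing, $0<t<1$ and $\mu_t(\cA)=t^y$, then $\mu_u(\cA)\ge u^y$ for $t\le u\le1$.
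\end{enumerate}
\end{proposition}

\section{Equivalence and Achievability Results for Scalar-Linear Schemes}

\subsection{Leakage and the Repair Exponent}

We begin with a quantitative form of the equivalences in~\cite{Equiv}.

\begin{theorem}\label{thm:equiv}
\begin{enumerate}
\item[(a)] Let $E$ be a parity check matrix of $\cC$, and let $\cW$ be a family of $D$-sets on which $h_{\cC}>0$. There is a PIR-SI scheme whose answer matrices are column permutations of $E$, with
\[
P_e\le\Prb(W\notin\cW),\qquad \Lambda=\Ex\bigl[\mathbf 1_{W\in\cW}\ln(1/h_{\cC}(W))\bigr].
\]
\item[(b)] The least leakage of a zero-error scalar-linear scheme whose matrices have at most $T$ rows equals the least repair exponent of a linear code of length $K$ and dimension at least $K-T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The user draws a uniform $D$-set $W'$. If $W'\in\cW$, it draws $S'$ uniformly among the $M$-sets that repair $W'$. Otherwise it draws $S'$ uniformly among all $M$-subsets of $[K]\setminus W'$. Let $p$ be the law of $(W',S')$. The query is a uniform permutation $\pi$ subject to $\pi(W)=W'$ and $\pi(S)=S'$. The server uses the matrix whose $i$th column is column $\pi(i)$ of $E$. Decoding succeeds whenever $W'\in\cW$.

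The triple $(W,S,\pi)$ has probability $p(\pi(W),\pi(S))/K!$. So $\pi$ is uniform, and given $\pi$ the pair $(\pi(W),\pi(S))$ has law $p$. It follows that $W$ is uniform given $\pi$, and \eqref{eq:KL} gives the stated leakage.

(b) Consider a zero-error scheme, and let $\cC_Q$ be the kernel of its matrix. Given $(W,Q)$, the set $S$ is supported on the sets that repair $W$ in $\cC_Q$. By \eqref{eq:KL}, $\Lambda\ge\Ex\ln(1/h_{\cC_Q}(W))$. Since $W$ is uniform given $Q$, some $\cC_Q$ has repair exponent at most $\Lambda$. Part (a) gives the reverse inequality.
\end{IEEEproof}

\subsection{Compressed Partition Codes}

The following example shows how the two schemes of~\cite{PIRSI} can be composed.

\begin{example}\label{ex}
Let $D=1$ and $M=K/2$. Pair up the messages so that the demand is paired with a known message. This leaks about one bit. The user already knows about a quarter of the $K/2$ pair sums, so about $3K/8$ linear combinations of the sums reveal the rest. The MDS scheme and the uncompressed pairing both download $K/2$. With groups of three or four, the leakage is about $2$ or $3$ bits and the download is about $7K/24$ or $15K/64$.
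\end{example}

In general we mix two group sizes. We also add a few checks for demands that fall in the same group.

\begin{theorem}\label{thm:ach}
Assume \eqref{eq:regime}, that $M\to\infty$, and that $a$ is bounded away from $0$. Over every field $\F_q$ there are scalar-linear PIR-SI schemes with
\[
\Lambda\le\alpha D\ln(K/M),\qquad P_e\to0,\qquad T\le(1+o(1))K\Phi_m(a).
\]
If moreover $D(1+a)\ln(2+a)=o(M)$, one can take $P_e=0$.
\end{theorem}

The extra checks come from the next lemma. Consider $c$ partitions of $[K]$, each into $b$ \emph{buckets} of size at most $\ell=\lceil K/b\rceil$. Call $W$ \emph{separated} if, for every nonempty $J\subseteq W$, some bucket contains exactly one element of $J$.

\begin{lemma}\label{lem:buckets}
If $c=2$ and $D=o(b)$, the partitions can be chosen so that a $1-o(1)$ fraction of $D$-sets are separated. If $c\ge2$, $D\le b/15$ and $e^c\ge200K/b$, they can be chosen so that every $D$-set is separated.
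\end{lemma}

\begin{IEEEproof}
Form each partition independently, by a uniform injection of $[K]$ into $b$ buckets with $\ell$ slots each. Fix $J$ of size $j$, where $2\le j\le b$. If no bucket of a partition meets $J$ exactly once, then $J$ lies within $i=\lfloor j/2\rfloor$ of its buckets. This has probability at most $\binom bi(i/b)^j\le(2j/b)^{j/2}$.

For $c=2$, a fixed $D$-set therefore fails to be separated with probability at most $\sum_{j\ge2}(2eD/b)^j=o(1)$. In the second case, the probability that some $D$-set fails is at most
\[
\sum_{j=2}^D\Bigl[\frac{eK}{j}\Bigl(\frac{2j}{b}\Bigr)^{c/2}\Bigr]^j\le\sum_{j\ge2}\bigl(2e^{3-c}K/b\bigr)^j<1,
\]
where we used $2j/b\le e^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Fix $\epsilon\in(0,1/2)$. Write $a'=(1-\epsilon)a=r+\beta$, with $r$ an integer and $0\le\beta<1$. Implied constants may depend on $\epsilon$, except in the expression $O(\epsilon)$.

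{\it Groups:} Form $\lfloor\beta K/(r+2)\rfloor$ groups of size $r+2$. Split the other coordinates into groups of size $r+1$ and at most one smaller group. The number of groups is $N=K\Phi_0(a')+O(1)$. This is of order $K/(1+a)$, so $D=o(N)$. Let $\sigma\in\F_q^N$ list the sums of the messages in the groups. The answer consists of $B\sigma$, for a matrix $B$ chosen below, together with the sum over every bucket.

{\it Buckets:} For vanishing error, take $c=2$. Under the additional hypothesis for zero error, take $c=\lceil2\ln(200(a+2)/\epsilon)\rceil$. In both cases let $b=\lceil\epsilon N/c\rceil$. Then $cD=o(N)$, so $D=o(b)$, and for large $K$ there are at most $2\epsilon N$ buckets. Also $K/b\le c(a+2)/\epsilon$, so $\ell=O(c(1+a))$. In the zero-error case, $e^c\ge ce^{c/2}\ge200K/b$. Choose the buckets by Lemma~\ref{lem:buckets}.

{\it Recovery from $\sigma$:} Let $W$ be separated, and let $W^*$ consist of the elements of $W$ that share a group with another element of $W$. Given $\sigma$, each symbol indexed by $W\setminus W^*$ is determined by the rest of its group. The symbols indexed by $W^*$ can then be found one at a time, each from a bucket containing no other unrecovered demand. Let $C(W)$ be the set of coordinates outside $W$ used in this process, and let $\nu(W)=|C(W)|$. Then
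\begin{equation}\label{eq:nu}
\nu(W)\le rD+Y+\ell|W^*|,
\end{equation}
where $Y$ counts the demands in groups of size $r+2$.

The variable $Y$ is hypergeometric, with mean and variance at most $\beta D\le M$. Moreover $\Ex|W^*|\le D^2(r+1)/(K-1)$. Since $c(1+a)D=o(K)$, this gives $\ell\,\Ex|W^*|=o(aD)$. Hence
\begin{equation}\label{eq:nu2}
\Ex\,\nu(W)\le(1-\epsilon+o(1))aD,\qquad \max_W\nu(W)=O(c(1+a)D)=o(K),
\end{equation}
where we set $\nu=0$ on sets that are not separated.

Let $\cW$ consist of the separated sets with $\nu(W)\le M$. We have $aD\le M$ and $M\to\infty$. Applying Chebyshev's inequality to $Y$ and Markov's inequality to $|W^*|$ in \eqref{eq:nu} gives $\Prb(W\in\cW)\to1$. In the zero-error case $\max_W\nu(W)=o(M)$, so $\cW$ contains every $D$-set.

{\it Compression:} We claim that there is a matrix $B$ with at most $K\Phi_m(a')+3\epsilon N$ rows and the following property. Uniformly over $W\in\cW$, the pair $(B\sigma,X_S)$ determines $\sigma$ for a $1-o(1)$ fraction of the $M$-sets $S$ with $C(W)\subseteq S\subseteq[K]\setminus W$.

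If $m_0^{r+1}\le\epsilon$, then $\Phi_m(a')\ge(1-\epsilon)\Phi_0(a')$, and the identity matrix works. Otherwise $r$ is bounded and $N$ is of order $K$. Let $S$ be uniform among the sets just described. By \eqref{eq:nu2}, a group $G$ disjoint from $W$ lies in $S$ with probability at least $m^{|G|}-o(1)$. These events are pairwise negatively correlated, and $\sum_G(1-m^{|G|})=K\Phi_m(a')+O(1)$. By Chebyshev's inequality, with probability $1-o(1)$ at most $K\Phi_m(a')+\epsilon N$ groups are not contained in $S$. Call such a set $S$ \emph{typical}.

Choose $B$ uniformly with $\lceil K\Phi_m(a')+2\epsilon N\rceil$ rows. For a typical $S$, the columns of the groups not contained in $S$ are linearly dependent with probability at most $2^{-\epsilon N}$. So for each $W$, the probability that this affects more than a $2^{-\epsilon N/2}$ fraction of typical sets is at most $2^{-\epsilon N/2}$. There are only $\binom KD=2^{o(K)}$ sets $W$, and a union bound proves the claim.

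{\it Leakage:} Let $\cC$ be the kernel of the answer map. For $W\in\cW$ and $\nu=\nu(W)$, we have shown that $h_{\cC}(W)\ge(1-o(1))\binom M\nu/\binom{K-D}\nu$. Since $\int_0^v-\ln(1-u)\,du\le v^2$ for $v\le1$,
\[
\ln\frac1{h_{\cC}(W)}\le\nu\ln\frac1m+\sum_{i<\nu}\ln\frac{M}{M-i}+o(1)\le\nu\Bigl(\ln\frac1m+\frac\nu M\Bigr)+o(1).
\]
Now $\nu\le M$ and $\nu=o(K)$ imply $\nu/M=o(\ln(1/m))$. Also $aD\ln(1/m)$ is bounded away from $0$. By \eqref{eq:nu2} and Theorem~\ref{thm:equiv}(a), we obtain a scheme with $\Lambda\le aD\ln(1/m)$ for large $K$, and with the required error probability.

{\it Download:} The number of rows is at most $K\Phi_m(a')+5\epsilon N$. By \eqref{eq:Phi}, this is $(1+O(\epsilon))K\Phi_m(a)$. Letting $\epsilon$ tend to $0$ sufficiently slowly completes the proof.
\end{IEEEproof}

\begin{remark}
Over $\F_2$, a small leakage has a large effect. Let $D=1$ and $M/K\to m\in(0,1/2)$. If $\Lambda=P_e=0$, the databases that produce a given answer form a code of distance greater than $K-M$. Such a code has $O(1)$ words by the Plotkin bound, so $T\ge K-O(1)$. With any fixed positive leakage, Theorem~\ref{thm:ach} gives a zero-error binary scheme with $T\le K-M$ for large $K$.
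\end{remark}

\section{Converse Results for Non-Linear Schemes}

We now allow arbitrary answer functions. For a fixed query, $H(A)=K-H(X\mid A)$. Revealing the messages in a random order and applying the chain rule gives the area theorem in the form
\begin{equation}\label{eq:area}
K-H(X\mid A)=\sum_{x\in[K]}\frac1K\sum_{i=0}^{K-1}\Ex\bigl[1-H(X_x\mid A,X_{R_i})\bigr]
=\sum_{x\in[K]}\int_0^1\Ex_{R\sim\mu_u}\bigl[1-H(X_x\mid A,X_R)\bigr]du.
\end{equation}
Here $R_i$ is a uniform $i$-subset of $[K]\setminus\{x\}$, and $R$ is also a subset of $[K]\setminus\{x\}$. The second form arises by ordering the messages according to independent uniform labels in $[0,1]$.

\subsection{Single-Message Schemes of Any Length}

Small leakage forces many $M$-sets to repair each symbol. The next lemma carries this over to larger sets. For integers $M\le i\le n$ with $M<n$, and real $y\in[0,M]$, put
\[
L_i(y)=\sum_{l=i+1}^n\ln\frac{l}{l-y},\qquad \tau_i=\sum_{l=i+1}^n\frac1l.
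\]
At an integer $y=r$ we have $e^{-L_i(r)}=\binom ir/\binom nr$.

\begin{lemma}\label{lem:shadow}
Let an increasing family on $n$ points have level densities $h_i$, with $h_M>0$. Then $h_M=e^{-L_M(y)}$ for some $y\in[0,M]$, and $h_i\ge e^{-L_i(y)}$ for $M\le i\le n$. Moreover, $L_i$ is a concave nondecreasing function of $L_M$. In particular, $\ln(1/h_i)\le(\tau_i/\tau_M)\ln(1/h_M)$.
\end{lemma}

\begin{IEEEproof}
As $y$ runs over $[0,M]$, the value $e^{-L_M(y)}$ decreases from $1$ to $1/\binom nM$, so $y$ exists. We have $e^{-L_i(y)}=\binom{n-y}{n-i}/\binom n{n-i}$. The bound on $h_i$ is therefore Proposition~\ref{prop:KK}(b) applied to complements. Next,
\[
\frac{dL_i}{dL_M}=\frac{\sum_{l>i}(l-y)^{-1}}{\sum_{l>M}(l-y)^{-1}}.
\]
This ratio is nonincreasing in $y$, because $(l'-y)/(l-y)$ is nonincreasing whenever $l'\le i<l$. At $y=0$ it equals $\tau_i/\tau_M$, and $L_i=L_M=0$.
\end{IEEEproof}

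\begin{theorem}\label{thm:finite}
Let $D=1$ and $M\le K-2$, and let $0\le r\le M$ be an integer. Every zero-error PIR-SI scheme with $\Lambda\le\ln\bigl[\binom{K-1}r/\binom Mr\bigr]$ satisfies
\[
T\ge\frac K{r+1}-\binom M{r+1}\Big/\binom{K-1}r.
\]
\end{theorem}

\begin{IEEEproof}
Given $Q$ and $W=\{x\}$, consider the sets $R\subseteq[K]\setminus\{x\}$ for which $(A,X_R)$ determines $X_x$. They form an increasing family on $n=K-1$ points, which contains every possible value of $S$. Let $y=y(Q,x)$ be given by Lemma~\ref{lem:shadow}. By \eqref{eq:KL}, $\Ex L_M(y)\le\Lambda\le L_M(r)$. Concavity then gives $\Ex L_i(y)\le L_i(r)$. Since $x$ is uniform given $Q$, \eqref{eq:area} and Jensen's inequality yield
\[
T\ge\sum_{i=M}^{K-1}\Ex\,e^{-L_i(y)}\ge\sum_{i=M}^{K-1}\frac{\binom ir}{\binom{K-1}r}=\frac{\binom K{r+1}-\binom M{r+1}}{\binom{K-1}r},
\]
which is the stated bound.
\end{IEEEproof}

The cases $r=0$ and $r=M$ give $K-M$ and $K/(M+1)$. Up to rounding, these are the two converses of~\cite{PIRSI}.

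\subsection{Multi-Message Schemes}

We next show that Theorem~\ref{thm:ach} is optimal, both at its corner points and between them.

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:regime}. Every sequence of PIR-SI schemes with $\Lambda\le\alpha D\ln(K/M)$ and $P_e\to0$ satisfies
\[
T\ge(1-o(1))K\Phi_m(a).
\]
\end{theorem}

The proof rests on two lemmas. Integrating Proposition~\ref{prop:KK}(c) gives only $(1-t^{y+1})/(y+1)$, which is smaller than $\Phi_t(y)$ unless $y$ is an integer. The first lemma closes this gap.

\begin{lemma}\label{lem:polygon}
If $\cA$ is increasing, $0<t<1$ and $\mu_t(\cA)=t^y$, then $\int_t^1\mu_u(\cA)\,du\ge\Phi_t(y)$.
\end{lemma}

\begin{IEEEproof}
{\it Reduction to lexicographic families:} Call $\cL$ \emph{lexicographic} if, for some $n_0$, it consists of a number of the lexicographically largest subsets of $[n_0]$. Such a family is increasing. Suppose that $\mu_t(\cL)<\mu_t(\cA)$. Add irrelevant coordinates to regard both as families on $[n]$, and let $n\to\infty$. Their densities at level $\lfloor un\rfloor$ converge to their $\mu_u$-measures.

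For large $n$, level $\lfloor tn\rfloor$ of $\cL$ is smaller than that of $\cA$, and it consists of the lexicographically largest sets of that size. Every larger member of $\cL$ contains one of these sets. Proposition~\ref{prop:KK}(a) therefore gives $\mu_u(\cA)\ge\mu_u(\cL)$ for all $u\ge t$. The values $\mu_t(\cL)$ are dense in $[0,1]$, and $\Phi_t$ is continuous. So it suffices to treat nonempty lexicographic families.

Conditioning on the first coordinate shows that $\mu_u(\cL)$ equals $u\mu_u(\cL')$ or $u+(1-u)\mu_u(\cL')$, with $\cL'$ lexicographic. Iterating, we get $\mu_u(\cL)=u^rg(u)$ for an integer $r\ge0$. Either $g\equiv1$, in which case the lemma holds with equality, or
\[
1-g(u)=(1-u)^j\bigl(1-u\,g_1(u)\bigr).
\]
Here $j\ge1$, and $g_1(u)$ is the $\mu_u$-measure of an increasing family, possibly empty. Put $z=1-t$ and $\theta=g_1(t)$. Write $g(t)=t^\beta$, so that $0<\beta\le1$ and $y=r+\beta$. We will show that
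\begin{equation}\label{eq:base}
\int_t^1(1-g(u))\,du\le\beta\int_t^1(1-u)\,du=\frac{\beta z^2}2.
\end{equation}

To see that this suffices, let $U$ have density $2(1-u)/z^2$ on $[t,1]$. The function $(1-g(u))/(1-u)$ is nonincreasing and $u^r$ is nondecreasing, so their values at $U$ have nonpositive covariance. With \eqref{eq:base}, this gives $\int_t^1u^r(1-g)\,du\le\beta\int_t^1u^r(1-u)\,du$. Hence
\[
\int_t^1u^rg(u)\,du\ge\Phi_t(r)-\beta\bigl(\Phi_t(r)-\Phi_t(r+1)\bigr)=\Phi_t(y).
\]

{\it The case $j=1$:} If $\theta=0$, then $g(u)=u$ and \eqref{eq:base} is an equality. Otherwise write $\theta=t^{\kappa-1}$ with $\kappa\ge1$. Proposition~\ref{prop:KK}(c) gives $ug_1(u)\ge u^\kappa$ on $[t,1]$. So the left side of \eqref{eq:base} is at most $(z^2/2)(1-\Ex U^\kappa)$. Since $g(t)=t(1+z\theta)$, it remains to verify
\[
\Ex U^\kappa\ge\Bigl(1-\frac{2z}3\Bigr)\theta^{2/3}\ge\frac{\theta^{2/3}\ln(1+z)}{\ln(1/t)}\ge\frac{\ln(1+z\theta)}{\ln(1/t)}=1-\beta.
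\]
The first inequality follows from Jensen's inequality and $\Ex U=1-2z/3\ge t^{2/3}$. The second follows from
\[
\Bigl(1-\frac{2z}3\Bigr)\ln\frac1{1-z}=z-\frac{z^2}6+\sum_{n\ge3}\frac{(n-3)z^n}{3n(n-1)}\ge z-\frac{z^2}2+\frac{z^3}3\ge\ln(1+z).
\]
The third holds because $v^{-2/3}\ln(1+v)$ increases on $(0,1]$. Indeed, on that interval $\ln(1+v)\le v/\sqrt{1+v}\le\frac32v/(1+v)$.

{\it The case $j\ge2$:} Put $v=z\theta$. Using $g_1(u)\ge\theta$ and $1-g(t)=z^j(1-t\theta)$, we get
\[
\int_t^1(1-g)\,du\le\frac{z^{j+1}}{j+1}\Bigl(1-t\theta-\frac v{j+2}\Bigr)\le\frac{z(1-g(t))}{j+1}\Bigl(1-\frac v{j+2}\Bigr).
\]
The function $\sqrt u\,\ln(1/u)/(1-u)$ increases on $(0,1)$, since it equals $\xi/\sinh\xi$ at $u=e^{-2\xi}$. Also $1\le g(t)/t=\sum_{i<j}z^i+z^j\theta\le j+v$. Therefore
\[
\beta=\frac{\ln(1/g(t))}{\ln(1/t)}\ge\frac{1-g(t)}{z\sqrt{j+v}}.
\]
Thus \eqref{eq:base} follows from $2\sqrt{j+v}\,(1-\frac v{j+2})\le j+1$. This is true because $\sqrt{j+v}\le\sqrt j\,(1+\frac v{2j})\le\sqrt j\,(1+\frac v{j+2})$ and $2\sqrt j\le j+1$.
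\end{IEEEproof}

The second lemma concerns several demands. The events that different symbols are repaired are positively correlated, so a scheme might hope to pay once for an event that repairs many of them. We show that this gains almost nothing, once each single symbol is given slightly more side information.

Fix constants $\epsilon,\delta\in(0,1)$, and then $\eta\in(0,\epsilon)$ so small that
\begin{equation}\label{eq:eta}
(1-\eta/\epsilon)^{-1}(\epsilon\delta)^{-\eta}\le e^\epsilon.
\end{equation}
Let $X\in\F_q^K$ and $A$ be jointly distributed; the $X_i$ need not be independent here. Say that $R\subseteq[K]\setminus W$ \emph{almost repairs} $W$ if $H(X_x\mid A,X_R)\le\eta$ for at least $(1-\eta)D$ elements $x\in W$. These sets form an increasing family, whose level densities we denote by $h_i(W)$. For $0<t<1$, define
\[
\cA_x=\{R\subseteq[K]\setminus\{x\}:H(X_x\mid A,X_R)\le\epsilon\},\qquad w_x=\frac1{\max\{\mu_t(\cA_x),\delta\}}.
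\]

\begin{lemma}\label{lem:decouple}
Let $0<t_0<t<1$ depend on $K$ and satisfy $t-t_0\ge\epsilon^2(1-t_0)$. Put $s=\lfloor(1-t_0)K\rfloor$, and assume $D=o(s)$. Then for large $K$, uniformly over $(X,A)$, a uniform $D$-set $W$ satisfies
\[
\Ex\Bigl[h_{K-s}(W)\prod_{x\in W}w_x\Bigr]\le e^{3\epsilon D}.
\]
\end{lemma}

\begin{IEEEproof}
Let $k=\lfloor(t-t_0)K/2\rfloor$ and $J=\{s-k+1,\ldots,s\}$. Then $s\to\infty$, and $\epsilon^2s/3\le k\le s$ for large $K$. For a uniform ordering $x_1,\ldots,x_K$ of $[K]$, put
\[
v_i=H(X_{x_i}\mid A,X_{x_{i+1}},\ldots,X_{x_K}),\qquad
\psi_i=w_{x_i}\max\{0,1-v_i/\epsilon\},\qquad \Psi=\sum_{i\in J}\psi_i.
\]

{\it Mean of $\Psi$:} Let $i\in J$. Given $x_i=x$, the set $\{x_{i+1},\ldots,x_K\}$ is uniform among the sets of its size, and it omits $i-1\ge s-k$ elements of $[K]\setminus\{x\}$. A $\mu_t$-random set omits on average at most $(1-t)K\le s+1-2k$ elements. By Chebyshev's inequality, it omits at most $s-k$ with probability $1-o(1)$. Since $\cA_x$ is increasing,
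\[
\Prb(v_i\le\epsilon\mid x_i=x)\le(1+o(1))\mu_t(\cA_x).
\]
Hence $\Ex\Psi\le(1+o(1))k$.

{\it Concentration of $\Psi$:} Exchange the entries in positions $i<i'$. The terms outside $[i,i']$ do not change, and $\psi_i,\psi_{i'}$ change by at most $1/\delta$ each. For $i<l<i'$, let $v_l^0$ be defined as $v_l$ but without conditioning on the message in position $i'$. This quantity is unaffected by the exchange. Both before and after the exchange, $v_l\le v_l^0$. By the chain rule, $\sum_{i<l<i'}(v_l^0-v_l)$ is a conditional mutual information with that one message, so it is at most $1$. Thus these $v_l$ change by at most $2$ in total, and $\Psi$ changes by at most $4/(\epsilon\delta)$.

The variable $\Psi$ is determined by $x_1,\ldots,x_s$. Exposing these entries in turn gives a martingale with $s$ increments, each confined to an interval of length $4/(\epsilon\delta)$. Hoeffding's lemma then yields
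\begin{equation}\label{eq:mgf}
\Ex\,e^{D\Psi/k}\le\exp\Bigl(\frac{D\,\Ex\Psi}k+\frac{2sD^2}{(\epsilon\delta k)^2}\Bigr)\le e^{D+o(D)}.
\end{equation}

{\it Choice of the demand:} Let $I$ be an independent uniform $D$-subset of $J$. Put $W=\{x_i:i\in I\}$ and $R=\{x_{s+1},\ldots,x_K\}$. Then $W$ is uniform, and $R$ is a uniform $(K-s)$-subset of its complement.

Suppose that $R$ almost repairs $W$. For all but at most $\eta D$ indices $i\in I$ we have $v_i\le\eta$, and hence $\psi_i\ge(1-\eta/\epsilon)w_{x_i}$. For the other indices, $\psi_i+\epsilon\ge\epsilon\delta w_{x_i}$. By \eqref{eq:eta},
\[
\prod_{x\in W}w_x\le e^{\epsilon D}\prod_{i\in I}(\psi_i+\epsilon).
\]
By Maclaurin's inequality, the average of the last product over $I$ is at most $(\Psi/k+\epsilon)^D\le e^{D(\Psi/k+\epsilon-1)}$. With \eqref{eq:mgf}, the expectation in the lemma is at most $e^{2\epsilon D+o(D)}$.
\end{IEEEproof}

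\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Fix $\epsilon\in(0,1/3)$, let $\delta=\epsilon^{1/\epsilon}$, and choose $\eta$ as in \eqref{eq:eta}. Constants in $O(\cdot)$ depend only on $m_0$. Put
\[
t_0=\max\{m,\epsilon^{1/(1+a)}\},\qquad \lambda=\ln(1/t_0),\qquad t=t_0^{1-\epsilon},\qquad s=\lfloor(1-t_0)K\rfloor.
\]
Then
\begin{equation}\label{eq:lambda}
\frac{\min\{1,\ln(1/m_0)\}}{1+a}\le\lambda\le\frac{\ln(1/\epsilon)}{1+a}.
\end{equation}
So $D=o(s)$ by \eqref{eq:regime}. Also $t-t_0\ge t_0\epsilon\lambda\ge\epsilon^2(1-t_0)$. Thus Lemma~\ref{lem:decouple} applies to each value of $Q$. From now on, $h_i(W)$, $\cA_x$ and $w_x$ depend on $Q$.

{\it Step 1: Many sets almost repair the demand.} Let $\gamma=\gamma(Q,W)$ be the conditional probability that $S$ almost repairs $W$. Since $P_e\to0$, Fano's inequality shows that $\frac1D\sum_{x\in W}H(X_x\mid A_Q(X),X_S)$ has mean $o(1)$, uniformly in $q$. By Markov's inequality, $\Ex\gamma\to1$.

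By data processing, the divergence in \eqref{eq:KL} is at least $\gamma\ln(1/h_M(W))$ minus the binary entropy of $\gamma$. That entropy has mean $o(1)$. Here and below, terms with $\gamma=0$ are read as $0$.

If $a=\alpha$, then $\Lambda\le aD\ln(1/m)$ by hypothesis. Otherwise $M=aD=o(K)$, and $\Lambda\le\ln\binom KM\le(1+o(1))aD\ln(1/m)$. In both cases,
\begin{equation}\label{eq:start}
\Ex\gamma\to1,\qquad \Ex\Bigl[\gamma\ln\frac1{h_M(W)}\Bigr]\le\bigl(a+o(1+a)\bigr)D\ln\frac1m.
\end{equation}
The remaining steps use only \eqref{eq:start}, the uniformity of $W$ given $Q$, and the identity $T=K-H(X\mid A,Q)$.

{\it Step 2: Larger side information.} Apply Lemma~\ref{lem:shadow} with $n=K-D$ and $i=K-s\ge M$. We have $\tau_{K-s}\le\ln\frac K{K-s}\le\lambda$ and $\tau_M\ge\ln\frac{K-D+1}{M+1}=(1-o(1))\ln(1/m)$. With \eqref{eq:lambda} and \eqref{eq:start}, this gives
\begin{equation}\label{eq:step2}
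\Ex\Bigl[\gamma\ln\frac1{h_{K-s}(W)}\Bigr]\le(a\lambda+o(1))D.
\end{equation}

{\it Step 3: Single symbols.} Let $Z=e^{-3\epsilon D}h_{K-s}(W)\prod_{x\in W}w_x$. Since $W$ is uniform given $Q$, Lemma~\ref{lem:decouple} gives $\Ex Z\le1$. From $\gamma\ln Z\le\gamma\ln(Z/\gamma)\le Z-\gamma$ we get $\Ex[\gamma\ln Z]\le o(1)$. Together with \eqref{eq:step2}, this yields
\[
\Ex\Bigl[\gamma\sum_{x\in W}\ln w_x\Bigr]\le(a\lambda+3\epsilon+o(1))D.
\]
Because $0\le\ln w_x\le\ln(1/\delta)$, removing the factor $\gamma$ adds only $o(D)$. Define $y_x=\ln w_x/\ln(1/t)$, and let $\bar y$ be its mean over $Q$ and a uniform $x\in[K]$. For large $K$, \eqref{eq:lambda} gives
\begin{equation}\label{eq:ybar}
\bar y\le\frac{a\lambda+4\epsilon}{(1-\epsilon)\lambda}\le a+O(\epsilon)(1+a).
\end{equation}

{\it Step 4: The area.} For every $Q$ and $x$,
\[
\int_t^1\mu_u(\cA_x)\,du\ge\Phi_t(y_x)-\frac\epsilon{1+a}.
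\]
If $\mu_t(\cA_x)\ge\delta$, this follows from Lemma~\ref{lem:polygon}. Otherwise the right side is nonpositive, since $\Phi_t(y_x)\le1/y_x\le\lambda/\ln(1/\delta)\le\epsilon/(1+a)$. Now \eqref{eq:area} and the convexity of $\Phi_t$, followed by \eqref{eq:ybar} and \eqref{eq:Phi}, give
\[
\frac TK\ge(1-\epsilon)\Bigl(\Phi_t(\bar y)-\frac\epsilon{1+a}\Bigr)\ge\Phi_t(a)-\frac{O(\epsilon)}{1+a}.
\]

It remains to replace $t$ by $m$. Let $r=\lfloor a\rfloor$, so that $r+1\ge(1+a)/2$. We have $t^{r+1}-t_0^{r+1}\le\epsilon$, because $v^{1-\epsilon}\le v+\epsilon$ on $[0,1]$. The definition of $t_0$ gives $t_0^{r+1}-m^{r+1}\le\sqrt\epsilon$. Hence
\[
\Phi_m(a)-\Phi_t(a)\le\int_m^tu^r\,du\le\frac{4\sqrt\epsilon}{1+a}.
\]
Since $\Phi_m(a)\ge(1-m_0)/(1+a)$, we conclude that $T\ge(1-O(\sqrt\epsilon))K\Phi_m(a)$ for large $K$. As $\epsilon$ was arbitrary, the theorem follows.
\end{IEEEproof}

Theorems~\ref{thm:ach} and~\ref{thm:converse} together determine the tradeoff. In particular, the downloads in Example~\ref{ex} are asymptotically optimal for their leakages.

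\subsection{Unconstrained Leakage and Cooperative LRCs}

Taking $\alpha=\infty$ leaves only the privacy of the demand.

\begin{corollary}\label{cor:capacity}
Let $M\to\infty$, $D=O(M)$ and $M=o(K)$. Over any field, the least download of a PIR-SI scheme with vanishing error probability is $(1+o(1))K\Phi_0(M/D)$. Scalar-linear schemes attain it.
\end{corollary}

\begin{IEEEproof}
With $\alpha=\infty$ we have $a=M/D$ and $(1+a)D=M+D=o(K)$. Apply Theorems~\ref{thm:ach} and~\ref{thm:converse}, and note that $(1-m)\Phi_0\le\Phi_m\le\Phi_0$.
\end{IEEEproof}

\begin{corollary}\label{cor:codes}
Under the same assumptions, consider codes $\cC\subseteq\F_q^K$, linear or not, in which a $1-o(1)$ fraction of the $D$-sets can be repaired from $M$ other coordinates. Their least redundancy $K-\log_q|\cC|$ is $(1+o(1))K\Phi_0(M/D)$.
\end{corollary}

\begin{IEEEproof}
The code constructed for Theorem~\ref{thm:ach} gives the upper bound. For the lower bound, let $X$ be uniform on $\cC$, and let $A$ and $Q$ be constant. Let $\gamma(W)$ indicate that $W$ can be repaired from $M$ coordinates. If $\gamma(W)=1$, then $h_M(W)\ge1/\binom KM$, so \eqref{eq:start} holds with $a=M/D$. Steps 2--4 above then bound $K-H(X)=K-\log_q|\cC|$.
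\end{IEEEproof}

\begin{remark}
Suppose that $M/D\to\rho\in(0,\infty)$ in these corollaries. For integer $\rho$, the bound $KD/(M+D)$ of~\cite{Rawat,Equiv} is asymptotically attained with vanishing error. For other $\rho$ it is not: at $\rho=3/2$ the optimum is $5K/12$ rather than $2K/5$. For $\rho<1$ the optimum is $(1-\rho/2)K$, whereas zero error requires $K-M=(1-o(1))K$~\cite{MM}. So that converse does not survive a vanishing error probability, even though privacy remains perfect.
\end{remark}

\section{Conclusion}

The LRC and MDS equivalences of~\cite{Equiv} are the two ends of one correspondence, in which the leakage of a scheme is the repair exponent of a code. Under the hypotheses of Theorem~\ref{thm:ach}, the optimal download between these ends is asymptotically $K\Phi_m(a)$. Neither non-linear coding nor a large field improves its leading term.

Two regimes are not settled here. One is zero-error retrieval of several messages when $aD$ is comparable to $M$. The other is the regime where $(1+a)D$ is comparable to $K$, so that a constant fraction of the demands can collide in their groups.

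\end{document}
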